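# Noise Contradictions Filter the Kernel: The High-Dimensional Limit of DOC³

Claude

*Autonomous unpublished manuscript*

## Abstract

The DOC³ algorithm of Dhar and Gonzalez Torres improves a one class classifier by pinning images of pure noise to its decision boundary. Such images carry no information about either class, so what do they do? We answer this question for dot-product kernels in dimension $d$, for any polynomial number $m$ of noise samples and any training set with a margin. The learned function collapses to the constant 1, but its rescaled deviation from 1 has an explicit limit. For $m=d^{\alpha}$ with $\ell<\alpha<\ell+1$, the limit is a hard-margin one class machine. Its kernel has lost all Taylor terms of degree at most $\ell$, and its threshold is $(1-|z|^2/d)^{\lceil \ell/2\rceil}$. We also determine the limit at every transition, and find that it is random only when $m$ is of order $d$. As a consequence, we give problems on which noise contradictions raise the limiting AUC from 0 to 1, while outlier exposure with the same noise leaves it at 0.

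## 1. Introduction

A one class classifier sees only normal samples and must later recognize anomalies (Schölkopf et al., 2001). Dhar and Gonzalez Torres (2021) supplement the training set with *contradictions*, or universum samples, which belong to neither class. Their DOC³ algorithm pulls these samples onto the decision boundary. In their CIFAR-10 experiments the contradictions have independent Gaussian pixels. The gains are nevertheless large: for the class 'Bird', the AUC rises from 52.1 to 69.0.

Their explanation is that, for a fixed feature map, contradictions reduce the Rademacher complexity. This bounds the rate of false alarms. It does not identify the learned classifier, or explain how noise can change which anomalies are found. Moreover, the constant function 1 has zero DOC³ loss, so any useful signal must lie in a deviation from a trivial solution.

We compute this deviation. Like the analysis of Dhar and Gonzalez Torres, ours keeps the feature map fixed. The contributions are as follows.

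1. **Limiting Classifier.** We determine the DOC³ score for every polynomial number of noise samples (Theorem 3.2). The training data need not follow any distribution.
2. **Effect of Noise.** Each factor of $d$ in the number of contradictions removes one more degree from the kernel. Every second factor raises the power of a radial threshold (Corollary 3.3).
3. **Failure Mode.** In explicit ranges of $m$, noise that is weaker than the data makes the solution exactly independent of the training set (Corollary 3.4).
4. **Separation.** Labeling the same noise as anomalous removes only the constant term of the kernel (Proposition 5.1). The two methods can differ in AUC by the largest possible amount (Theorem 5.2).

## 2. One class learning without contradictions

Throughout, $d\to\infty$, and the feature map is that of the kernel

$$K(x,y)=\sum_{k\ge0}a_k\Big(\frac{x\cdot y}{d}\Big)^k,\qquad 0<a_k\le \frac{A^{k+1}}{k!},\tag{1}$$

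with fixed $A$ and $a_k$. An example is $e^{x\cdot y/d}$. We write $\mathcal H$ for its reproducing kernel Hilbert space, $\|\cdot\|$ for the norm of $\mathcal H$, and $K_{>\ell}$ for the part of (1) with $k>\ell$. Our limits are one class machines whose threshold may depend on the input.

**Definition 2.1 (Inductive Score).** Let $x_1,\dots,x_n$ be training samples, $\mathsf k$ a positive semidefinite kernel, $\varrho$ a function, and $C\in(0,\infty]$. The inductive score is $S_C[\mathsf k,\varrho]=g-\varrho$, where $g$ minimizes

$$\tfrac12\|g\|_{\mathsf k}^2+C\sum_{i}[\varrho(x_i)-g(x_i)]_+ .$$

For $C=\infty$ the losses become hard constraints. We say that $\mathsf k$ has *margin* $c_0>0$ if $\sum_{i,i'}p_ip_{i'}\mathsf k(x_i,x_{i'})\ge c_0$ for every probability vector $p$.

A point is declared normal when its score is nonnegative. The inductive baseline DOC of Dhar and Gonzalez Torres is $S_C[K,1]$. By standard duality, under the margin condition $g=\sum_i\mu_i\mathsf k(x_i,\cdot)$, where $\mu$ maximizes

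$$\sum_i\mu_i\varrho(x_i)-\tfrac12\sum_{i,i'}\mu_i\mu_{i'}\mathsf k(x_i,x_{i'})\quad\text{over }\mu\in[0,C]^n.\tag{2}$$

The score is stable under entrywise perturbations, regardless of $n$.

**Proposition 2.2.** *Let $Z$ be a finite set containing the training samples. Suppose that $\mathsf k$ has margin $c_0$, that $\hat{\mathsf k}$ is positive semidefinite, and that on $Z$*

$$|\mathsf k-\hat{\mathsf k}|\le\delta,\qquad|\varrho-\hat\varrho|\le\delta,\qquad |\varrho|,|\hat\varrho|\le M,$$

*where $\delta\le c_0/2$ and $M\ge1$. Then both dual solutions have $\ell_1$ norm $O(M)$, and the two scores differ by $O(M\sqrt\delta)$ on $Z$. The constants depend only on $c_0$ and $\max_Z\mathsf k(z,z)$.*

Proofs are collected in Appendix A.

## 3. One class learning using Noise Contradictions

### 3.1 Problem Formulation

**Definition 3.1 (Noise Setting).**

- The contradictions $u_1,\dots,u_m\in\mathbb R^d$ have i.i.d. coordinates distributed as $\xi$. Here $\xi$ is symmetric and sub-Gaussian, has a density, and has variance 1.
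- Their number is $m=d^{\alpha+o(1)}$ for a fixed $\alpha>0$.
- The training and test points form a set $Z\subset[-B,B]^d$, with $B$ fixed. This set has size polynomial in $d$ and is chosen independently of the noise.

Gaussian and centered uniform noise both qualify. Other variances reduce to this case by rescaling the inputs and the $a_k$. We take tube width $\Delta=0$, the value used for the main results of Dhar and Gonzalez Torres. For fixed $C,C_U\in(0,\infty)$, the DOC³ solution is

$$\hat f=\operatorname*{argmin}_{f\in\mathcal H}\ \tfrac12\|f\|^2+C\sum_{i=1}^n[1-f(x_i)]_++C_U\sum_{j=1}^m|1-f(u_j)|.\tag{3}$$

Its score is $\hat f-1$. Multiplying the score by a positive number changes neither the decisions nor the AUC.

### 3.2 Analysis of the Limiting Classifier

The limit involves a filtered kernel and a radial threshold. Let $\kappa>0$ solve

$$\Phi(\kappa)=1,\qquad \Phi(y)=\sum_{k\ge0}\frac{a_k}{y+m\,a_kk!\,d^{-k}}.\tag{4}$$

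The solution is unique and stays bounded away from 0 and $\infty$ (Appendix A.3). The filtered kernel is

$$K^\sharp(x,y)=\sum_{k\ge0}a_ks_k\Big(\frac{x\cdot y}d\Big)^k,\qquad s_k=\Big(1+\frac{m\,a_kk!}{\kappa d^k}\Big)^{-1}.\tag{5}$$

Put $L=\lfloor\alpha\rfloor+1$, $v=\mathbb E\xi^4-1$, $\omega_k=a_{2k}(2k)!/2^k$ and $r(z)=1-|z|^2/d$. The scale $\tau$ and the threshold $\rho$ are given by

$$\theta_k=\frac1{k!}\Big(\frac{d^k}{\omega_k}+\frac{mv^k}{\kappa d^k}\Big)^{-1},\qquad \tau=\frac1{a_0}\sum_{k=0}^L\theta_k,\qquad \rho(z)=\frac{\sum_{k=0}^L\theta_kr(z)^k}{\sum_{k=0}^L\theta_k}.\tag{6}$$

Note that $m^{-1}\lesssim\tau\lesssim m^{-1/2}$. We say that an event has *overwhelming probability* if its failure probability decays faster than every power of $d$.

**Theorem 3.2 (Limiting Classifier).** *In the noise setting, suppose that $K^\sharp$ has a fixed margin $c_0>0$. There are $c>0$ and a linear function $\zeta$, depending only on the noise, such that with overwhelming probability*

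$$\max_{z\in Z}\Big|\frac{\hat f(z)-1}{\tau}-S_\infty[K^\sharp,\rho+\zeta](z)\Big|\le d^{-c}.$$

*Moreover:*

*(a) If $\alpha\ne1$, then $\zeta=0$.*

*(b) If $\alpha=1$, then for any bounded number of points of $[-B,B]^d$, the values of $\zeta$ are asymptotically jointly Gaussian. They have mean 0 and covariance $\nu^2\,z\cdot z'/d$, where*

$$\nu^2=\Big(\frac{\theta_0}{a_0\tau}\Big)^2\frac{\Upsilon}{1-\Upsilon},\qquad \Upsilon=\frac{a_1s_1(1-s_1)}{\kappa}.$$

The variance $\nu^2$ is of order one when $m\asymp d$, and vanishes when $m/d$ tends to 0 or $\infty$. Thus the particular draw of the noise matters at only one scale. The hyperparameters $C$ and $C_U$ do not appear in the limit.

The margin condition is mild. It holds whenever the training set splits into a bounded number of clusters, with $|x_i\cdot x_{i'}|\gtrsim d$ within each cluster. To see this, keep only the term of degree $2L$ in (5). In particular, it holds for any bounded number of samples with $|x_i|^2\gtrsim d$.

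### 3.3 Effect of the Number of Contradictions

Between transitions the limit takes a simple form.

**Corollary 3.3 (Filtering).** *Under the assumptions of Theorem 3.2, let $\ell<\alpha<\ell+1$ for an integer $\ell\ge0$. With overwhelming probability, uniformly on $Z$,*

$$\frac{\hat f-1}{\tau}=S_\infty\big[K_{>\ell},\,r^{\lceil\ell/2\rceil}\big]+O(d^{-c}).$$

*Here $\tau\asymp d^{\ell/2}/m$ for even $\ell$, and $\tau\asymp d^{-(\ell+1)/2}$ for odd $\ell$.*

This limit is the same for every admissible noise law. The first cases are:

| $\alpha$ | Degrees removed | Threshold | Scale $\tau$ |
|---|---|---|---|
| $(0,1)$ | $0$ | $1$ | $1/m$ |
| $(1,2)$ | $\le1$ | $r$ | $1/d$ |
| $(2,3)$ | $\le2$ | $r$ | $d/m$ |
| $(3,4)$ | $\le3$ | $r^2$ | $1/d^2$ |
| $(4,5)$ | $\le4$ | $r^2$ | $d^2/m$ |

The threshold has an informal explanation. Subtracting $\eta r^k$ from the constant 1 lowers its squared norm by order $\eta$. The new term costs order $\eta^2d^k$ in norm. Since $r$ is of order $d^{-1/2}$ on the noise, restoring the $m$ constraints costs a further $\eta^2md^{-k}$. The best choice is $\eta\asymp\theta_k$.

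An odd power of $r$ is negative on inputs stronger than the noise. This leads to a failure mode.

**Corollary 3.4 (Ignored Training Data).** *In the noise setting, let $\ell<\alpha<\ell+1$ with $\ell\equiv1$ or $2\pmod 4$. Suppose that $|x_i|^2\ge(1+\delta)d$ for all $i$, with $\delta>0$ fixed. With overwhelming probability, $\hat f$ equals the solution of (3) for the empty training set, and*

$$(\hat f(z)-1)/\tau=(|z|^2/d-1)^{\lceil\ell/2\rceil}+O(d^{-c})\quad\text{on }Z.$$

## 4. Existing Approaches and Related Works

**Universum learning.** Weston et al. (2006) relate particular universum sets to familiar regularizers for linear classifiers. Sinz et al. (2007) show that hard universum constraints project the kernel orthogonally to the universum samples. We use their observation. For one class problems the constraints are affine, and their offset produces our threshold.

Dhar and Cherkassky (2019) study a different single-class universum loss. The bound of Dhar and Gonzalez Torres (2021) controls false alarms at a lowered threshold. By Theorem 3.2, lowering the threshold by any fixed amount accepts all of $Z$ in our setting, including the anomalies.

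**Auxiliary negative data.** Steinwart et al. (2005) and Hendrycks et al. (2019) treat reference samples as negatives. Vert and Vert (2006) find the limit of the inductive one class SVM in fixed dimension. Wang et al. (2026) analyze the training dynamics of deep one class models, with and without labeled anomalies. None of these works places auxiliary samples on the boundary.

**Kernel regression in high dimension.** Kernel regression with between $d^\ell$ and $d^{\ell+1}$ samples fits polynomials of degree $\ell$ (Ghorbani et al., 2021; see Misiakiewicz, 2022, for the transitions). This is the mechanism behind (5). Equation (4) and the factor $(1-\Upsilon)^{-1}$ are familiar from the deterministic equivalents of Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024), which are the closest technical results. Our problem differs in two respects.

- **(Problem Setting)** We evaluate an interpolant at arbitrary points, far from the shell on which its samples lie. The threshold $r^{\lceil\ell/2\rceil}$ vanishes on that shell for $\ell\ge1$, so a risk formula under the sampling law does not reveal it.
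- **(Precision)** A deterministic equivalent with relative error $\varepsilon$ determines the offset only up to $\varepsilon\sqrt\tau$, while the offset has size $\tau$. We reach the required precision by using sign symmetry for the mean and a separate bound for the fluctuations.

We borrow the orthogonal polynomial basis and the diagonal dominance argument from Liang et al. (2020). The leave-one-out method is classical (Bai and Silverstein, 2010), and Lemma A.4 is in the spirit of anisotropic local laws (Knowles and Yin, 2017).

## 5. Comparison Results

### 5.1 Outlier Exposure with the Same Noise

The outlier exposure (OE) baseline of Dhar and Gonzalez Torres labels the noise as anomalous. Let $f_{\rm OE}$ solve (3) with $|1-f(u_j)|$ replaced by $[1+f(u_j)]_+$.

**Proposition 5.1.** *Under the assumptions of Theorem 3.2, for every $\alpha>0$,*

$$\max_{Z}\big|f_{\rm OE}-1-S_C[K_{>0},2]\big|\to0\quad\text{in probability.}$$

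So no polynomial amount of noise makes OE remove even the linear term.

### 5.2 A Problem Solved by Noise Contradictions

Let $d$ be even, and let $h_1,h_2\in\{\pm1\}^d$ be orthogonal templates. Let $\mathcal D(w_1,w_2)$ be the law with independent pixels in $\{\pm\frac12\}$ and mean $(w_1h_1+w_2h_2)/2$.

A normal image comes from $\mathcal D(w,0)$ or $\mathcal D(0,w)$ with equal probability. An anomaly is a blend, drawn from $\mathcal D(qw,qw)$. We train on $n$ i.i.d. normal images, where $n\to\infty$ and $n$ is at most polynomial in $d$. The AUC is the probability that a new normal image scores higher than a new anomaly.

**Theorem 5.2 (Separation).** *Fix $\ell\ge1$, let $q=2^{-1/(\ell+1/2)}$, and let $w>0$ be a sufficiently small constant. For all fixed $C,C_U>0$, the following limits hold in probability.*

*(a) The AUC of DOC tends to 0. So does the AUC of OE, for every $\alpha>0$.*

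*(b) The AUC of DOC³ tends to 0 if $\alpha<\ell$ and $\alpha\neq1$. It tends to 1 if $\alpha>\ell$.*

Hence every integer exponent is the detection threshold of some problem. The reason is that a blend looks more normal than the normal images in low degrees, and less normal in high degrees.

## 6. Conclusions

For dot-product kernels, noise contradictions remove low degrees from the kernel and replace the constant threshold by a radial one. The number of noise samples controls both effects. These effects can reverse the ranking of normal and anomalous inputs in a way that outlier exposure with the same noise cannot. They can also cause the training data to be ignored. Appendix B states the limits of this analysis.

## Appendix A. Proofs

### A.1 Proof of Proposition 2.2

Let $\mathcal L,\hat{\mathcal L}$ be the two objectives (2), with maximizers $\mu,\hat\mu$. Both kernels have margin $c_0/2$, and both maxima are nonnegative. Hence $|\mu|_1,|\hat\mu|_1\le4M/c_0$, and $|\mathcal L-\hat{\mathcal L}|\lesssim\delta M^2$ at both points. First-order optimality of $\mu$ gives

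$$\tfrac12(\hat\mu-\mu)^\top\mathsf k\,(\hat\mu-\mu)\le\mathcal L(\mu)-\mathcal L(\hat\mu)\lesssim\delta M^2.$$

By Cauchy–Schwarz, $|\sum_i(\hat\mu_i-\mu_i)\mathsf k(x_i,z)|\lesssim M\sqrt\delta$. Replacing $\mathsf k,\varrho$ by $\hat{\mathsf k},\hat\varrho$ adds $O(M\delta)$. ∎

### A.2 Notation and Moment Bounds

We condition on $Z$. The constant $c>0$ may decrease from line to line. Put $D=2L$, and note that $m\le d^{L-c}$.

Write $K_x=K(x,\cdot)$, and write $x[i]$ for a coordinate. Let $u,u'$ be independent fresh noise samples. For $f\in\mathcal H$, let $\|f\|_p$ be the $L^p$ norm of $f(u)$. The Taylor parts $f_{\le k}$ and $f_{>k}$ are orthogonal in $\mathcal H$. Let $P$ be the projection onto the homogeneous linear functions. Define

$$T=\mathbb E\,K_u\otimes K_u,\qquad Q(f)=\|f\|^2+m\|f\|_2^2,\qquad |\varphi|_*^2=\langle\varphi,(I+mT)^{-1}\varphi\rangle .$$

Thus $|\cdot|_*$ is the norm dual to $Q^{1/2}$, and $|\varphi|_*\le\|\varphi\|\lesssim\sqrt m\,|\varphi|_*$.

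Let $\Pi$ be the orthogonal projection onto the functions that vanish at $u_1,\dots,u_m$. Define $\Pi_j$ in the same way with $u_j$ omitted, and put $\sigma_j^2=\|\Pi_jK_{u_j}\|^2$.

We write $X\prec y$ if, for all $p\ge1$ and $\varepsilon>0$, we have $(\mathbb E|X|^p)^{1/p}\le d^\varepsilon y$ for large $d$, uniformly in any parameters. We use four facts.

- Such bounds multiply, by Hölder's inequality.
- Polynomially many such variables are all at most $d^\varepsilon y$ with overwhelming probability, by Markov's inequality.
- If $X\prec d^{O(1)}y$, it suffices to prove $X\prec y$ on an event of overwhelming probability. This crude bound holds wherever needed below, since projections are contractions and $\|\varphi\|\lesssim\sqrt m|\varphi|_*$.
- Let $X$ be a function of $N$ independent variables, and let $X_j$ not depend on the $j$th. Burkholder's inequality for the Doob martingale gives

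$$X-X_j\prec y\ \text{ for all }j\quad\Longrightarrow\quad X-\mathbb EX\prec\sqrt N\,y.\tag{7}$$

**Lemma A.1.** *For fixed $k,p$ and all $f\in\mathcal H$,*

$$\|f_{>k}\|_p\lesssim d^{-(k+1)/4}\|f\|,\qquad\|f-f(0)\|_p\lesssim d^{-1/2}\|f\|,\qquad\|f\|_p\lesssim\sqrt{Q(f)/m}.$$

*Proof.* We may take $p$ even. By sub-Gaussianity, $e^{A|u|^2/d}$ and $u\cdot u'/\sqrt d$ have bounded moments of each fixed order for large $d$. Hence $\mathbb EK_{>k}(u,u')^p\lesssim d^{-(k+1)p/2}$. The first bound follows from

$$\mathbb Ef_{>k}(u)^p=\big\langle f^{\otimes p},\mathbb EK_{>k}(u,\cdot)^{\otimes p}\big\rangle\le\|f\|^p\big(\mathbb EK_{>k}(u,u')^p\big)^{1/2}.$$

The linear part $b\cdot x$ of $f$ satisfies $|b|^2\le a_1\|f\|^2/d$. Together with the case $k=1$, this gives the second bound.

For the third, let $\pi_i$ be the monic orthogonal polynomials of $\xi$. We use the inequality $\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2$, valid when $p\ge2$ and $\mathbb E[Y\mid X]=0$ (Rio, 2009). Write a polynomial of degree at most $D$ as $g=g_0+\sum_{i=1}^D\pi_i(x[d])g_i$, where the $g_i$ do not involve $x[d]$. Then

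$$\|g\|_p^2\le\|g_0\|_p^2+A'\sum_{i\ge1}\|\pi_i\|_2^2\|g_i\|_p^2$$

for a constant $A'\ge1$. Induction on $d$ gives $\|g\|_p^2\le (A')^{\deg g}\|g\|_2^2$. Apply this to $f_{\le D}$, and bound the remainder by the first inequality:

$$\|f_{>D}\|_p\lesssim m^{-1/2}d^{-1/4}\|f\|.\tag{8}$$

This proves the third bound. ∎

Let $\Omega$ be the event that $\big||u_j|^2/d-1\big|\le\frac12$ for all $j$ and $|u_i\cdot u_j|/d\le d^{-1/2+1/(8D)}$ for all $i\ne j$. It has overwhelming probability.

**Lemma A.2.** *On $\Omega$, the Gram matrix of $K$ on the noise is at least $cI$. In particular, $\sigma_j^2\ge c$. With overwhelming probability, for all $\varphi\in\mathcal H$,*

$$Q(\Pi\varphi)^{1/2}\lesssim(\log d)\|\Pi\varphi\|\lesssim(\log d)^2|\varphi|_*,$$

*and the same holds for each $\Pi_j$.*

*Proof.* On $\Omega$, the Gram matrix of $K_{>D}$ has diagonal entries of order 1. Its off-diagonal absolute row sums are $O(d^{-1/4})$. Its eigenvalues are therefore of order 1, and the Gram matrix of $K$ dominates it.

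We next use the matrix Chernoff bound (Tropp, 2012). If independent positive semidefinite $N\times N$ matrices satisfy $\|X_j\|\le\delta$ and $\sum\mathbb EX_j=I$, then $\sum X_j\succeq I/2$ except with probability at most $Ne^{-1/(8\delta)}$.

Put $\eta=\log^2d$. On polynomials of degree at most $D$, consider the quadratic forms

$$X_j(g)=g(u_j)^2\,\mathbf 1\{|u_j|^2\le2d\}+(\eta/m)\|g\|^2.$$

We have $X_j(g)\lesssim\|g\|^2$. Since $m\,\mathbb E[K(u,u);|u|^2>2d]\to0$, we also have $\sum\mathbb EX_j(g)\ge m\|g\|_2^2+(\eta-1)\|g\|^2$. After normalizing by $\sum\mathbb EX_j$, the Chernoff bound applies with $\delta\lesssim1/\eta$ and $N\le(d+1)^D$. So with overwhelming probability, every such $g$ satisfies

$$m\|g\|_2^2\le2\sum_jg(u_j)^2+2\eta\|g\|^2.$$

Take $f=\Pi\varphi$ and $g=f_{\le D}$. On $\Omega$, $\sum g(u_j)^2=\sum f_{>D}(u_j)^2\lesssim\|f\|^2$. With (8), this gives $Q(f)\lesssim\eta\|f\|^2$. Finally, $\|f\|^2=\langle\varphi,f\rangle\le|\varphi|_*Q(f)^{1/2}$. The proof for $\Pi_j$ is the same, with $m-1$ samples. ∎

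### A.3 The Population Resolvent

The function $\Phi$ is decreasing, with $\Phi(0+)=e^d/m>1$ and $\Phi(y)\le\sum a_k/y$. Its term $k=L$ equals $a_L/(y+o(1))$. Hence $\kappa$ exists, is unique, and is of order 1. The same term shows that $-\Phi'\gtrsim1$ on bounded intervals.

For $y\asymp1$, put $G_y=(I+mT/y)^{-1}$, and let $G=G_\kappa$. An orthonormal basis of $\mathcal H$ is

$$e_\gamma=\sqrt{w_\gamma}\,x^\gamma,\qquad w_\gamma=\frac{a_{|\gamma|}|\gamma|!}{\gamma!\,d^{|\gamma|}}.$$

For $|\gamma|\le D$, put $\psi_\gamma=\sqrt{w_\gamma}\prod_i\pi_{\gamma_i}(x[i])$ and $\lambda_\gamma=\|\psi_\gamma\|_2^2\asymp d^{-|\gamma|}$. For $|\gamma|>D$, put $\psi_\gamma=e_\gamma$ and $\lambda_\gamma=0$.

Let $\bar K_z$ be the average of $K_z$ over all sign changes of the coordinates of $z$. Note that $\bar K_0$ is the constant function $a_0$.

**Lemma A.3.** *For all $\varphi,\varphi'\in\mathcal H$,*

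$$\langle\varphi,G_y\varphi'\rangle=\sum_\gamma\frac{\langle\varphi,\psi_\gamma\rangle\langle\varphi',\psi_\gamma\rangle}{1+m\lambda_\gamma/y}+O(d^{-c})|\varphi|_*|\varphi'|_*.\tag{9}$$

*Uniformly for $z,z'\in[-B,B]^d$:*

*(i) $\langle K_z,GK_{z'}\rangle=K^\sharp(z,z')+O(d^{-c})$.*

*(ii) $\mathbb E\langle K_u,G_yK_u\rangle=y\Phi(y)+O(d^{-c})$ and $\mathbb E\langle PK_u,GK_u\rangle=a_1s_1+O(d^{-c})$.*

*(iii) $|\bar K_z|_*^2\lesssim\tau$ and $\langle\bar K_z,G1\rangle=\tau\big(\rho(z)+O(d^{-c})\big)$. In particular, $|1|_*^2\lesssim\tau$.*

*Proof.* By symmetry of $\xi$, the polynomial $\pi_i$ has the parity of $i$. So $\psi_\gamma-e_\gamma$ is a combination of $O(1)$ vectors $e_{\gamma-2\gamma'}$ with $\gamma'\neq0$, with coefficients $O(d^{-|\gamma'|})$. For $|\gamma'|=k$, each basis vector occurs for $O(d^k)$ indices $\gamma$. By the Schur test, the map $e_\gamma\mapsto\psi_\gamma$ is within $O(d^{-1/2})$ of the identity in operator norm.

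The $\psi_\gamma$ with $|\gamma|\le D$ are orthogonal in $L^2$. Using (8), for $f=\sum t_\gamma\psi_\gamma$ we get

$$\|f\|^2+(m/y)\|f\|_2^2=\big(1+O(d^{-c})\big)\sum_\gamma t_\gamma^2(1+m\lambda_\gamma/y).$$

Passing to dual norms gives (9) for $\varphi=\varphi'$. Polarization gives the general case.

*Parts (i) and (ii).* In degree $k\le D$, only $O(d^{k-1})$ indices have an entry above 1. They contribute $O(1/d)$, both to the sum in (9) and to the monomial expansion of $K^\sharp$. For the other indices, $\psi_\gamma=e_\gamma$ and $\lambda_\gamma=a_kk!d^{-k}$. Also, $ma_kk!d^{-k}=O(d^{-c})$ uniformly in $k>D$. This proves (i).

The same count, together with $\mathbb EK_{>D}(u,u)=\sum_{k>D}a_k+O(d^{-1/2})$, proves the first formula in (ii). For the second, $\mathbb E[(P\psi_\gamma)(u)\psi_\gamma(u)]$ equals $a_1/d$ if $|\gamma|=1$, and vanishes otherwise.

*Part (iii).* The product $\langle\bar K_z,\psi_\gamma\rangle$ equals $\psi_\gamma(z)$ if all entries of $\gamma$ are even, and vanishes otherwise. There are $O(d^k)$ even indices of degree $2k\le D$. In (9), they contribute $O\big(d^{-k}/(1+md^{-2k})\big)=O(\theta_k)$ to $|\bar K_z|_*^2$.

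The higher degrees contribute the average of $K_{>D}(z,\epsilon z)$ over sign vectors $\epsilon$. By Khintchine's inequality this is $O(d^{-(D+1)/2})$, which is $O(\tau)$.

Next, $\langle1,\psi_\gamma\rangle=\psi_\gamma(0)/a_0$, which vanishes for $|\gamma|>D$. In degree $2k\le D$, the even indices with an entry above 2 contribute $O(\theta_k/d)$. The others equal 2 on a set $J$ of size $k$, and 0 elsewhere. Since $\pi_2(t)=t^2-1$, they satisfy

$$\lambda_\gamma=\omega_kv^kd^{-2k},\qquad\psi_\gamma(0)\psi_\gamma(z)=\omega_kd^{-2k}\prod_{i\in J}(1-z[i]^2).$$

The sum of $\prod_{i\in J}(1-z[i]^2)$ over $J$ is $d^kr(z)^k/k!+O(d^{k-1})$. Degree $2k$ therefore contributes $\theta_k\big(r(z)^k+O(1/d)\big)/a_0$. The error term in (9) is $O(d^{-c}\tau)$. ∎

### A.4 The Random Projection

**Lemma A.4.** *Let $\varphi,\varphi'$ be deterministic, with $|\varphi|_*,|\varphi'|_*\le1$. Then:*

*(a) $(\Pi_j\varphi)(u_j)\prec m^{-1/2}$ and $\langle\varphi,(\Pi_j-\Pi)\varphi'\rangle\prec m^{-1}$.*

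*(b) $\langle\varphi,(\Pi-\mathbb E\Pi)\varphi'\rangle\prec m^{-1/2}$.*

*(c) $\langle\varphi,(\mathbb E\Pi-G)\varphi'\rangle=O(d^{-c})$.*

*(d) $\sigma_j^2-\kappa\prec d^{-c}$ and $\langle PK_{u_j},\Pi_jK_{u_j}\rangle-a_1s_1\prec d^{-c}$.*

*By (a), parts (b) and (c) also hold for $\Pi_j$.*

*Proof.* The projection $\Pi_j$ is independent of $u_j$, so Lemmas A.1 and A.2 give the first bound in (a). On $\Omega$ we have the rank-one identity

$$\langle\varphi,(\Pi_j-\Pi)\varphi'\rangle=\sigma_j^{-2}\,(\Pi_j\varphi)(u_j)\,(\Pi_j\varphi')(u_j).\tag{10}$$

This gives the second bound, and (7) then gives (b).

*Concentration of the quantities in (d).* Let $W$ be $\mathbb E\Pi_1$ or $P\,\mathbb E\Pi_1$, and put $F(u)=\langle K_u,WK_u\rangle$. Apply (b) for $\Pi_j$, conditionally on $u_j$. It shows that $\sigma_j^2$ and $\langle PK_{u_j},\Pi_jK_{u_j}\rangle$ differ from the corresponding $F(u_j)$ by $\prec m^{-1/2}$.

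Fix a coordinate $i$, and let $u^\circ$ be $u$ with that coordinate set to 0. Decompose $K_u=K_{u^\circ}+f_{\rm o}+f_{\rm e}$, according to whether $\gamma_i$ is zero, odd, or positive and even. Comparison of coefficients with $Ae^{Ax\cdot y/d}$ gives

$$\|f_{\rm o}\|^2\lesssim\frac{u[i]^2}{d}e^{A|u|^2/d},\qquad\|f_{\rm e}\|^2\lesssim\frac{u[i]^4}{d^2}e^{A|u|^2/d}.$$

The contraction $W$ commutes with sign changes, so the cross terms involving $f_{\rm o}$ vanish. Hence $F(u)-F(u^\circ)\prec1/d$. Applying (7) to the $d$ coordinates gives $F(u)-\mathbb EF(u)\prec d^{-1/2}$. Both quantities in (d) are therefore within $\prec d^{-c}$ of their means.

*Identification of the means.* Let $y=\mathbb E\sigma_1^2$, so that $y\asymp1$. On $\Omega$,

$$(I-\Pi)\varphi'=\sum_j\frac{(\Pi_j\varphi')(u_j)}{\sigma_j^2}K_{u_j}.\tag{11}$$

Indeed, the left side lies in the span of the $K_{u_j}$, and pairing it with $\Pi_jK_{u_j}$ identifies the $j$th coefficient.

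Put $\chi=G_y\varphi$. Then $Q(\chi)\lesssim1$, so $\chi(u_j)\prec m^{-1/2}$. Pair (11) with $\chi$ and replace each $\sigma_j^2$ by $y$. The total error is $\prec d^{-c}$. Taking expectations gives

$$\langle\chi,(I-\mathbb E\Pi)\varphi'\rangle=\frac my\langle T\chi,\mathbb E\Pi_1\varphi'\rangle+O(d^{-c}).$$

Now $(m/y)T\chi=\varphi-\chi$, and $|\varphi-\chi|_*\le1$. By (a), we may replace $\mathbb E\Pi_1$ by $\mathbb E\Pi$. Rearranging gives

$$\langle\varphi,\mathbb E\Pi\,\varphi'\rangle=\langle\varphi,G_y\varphi'\rangle+O(d^{-c}).$$

By homogeneity, apply this to $\varphi=\varphi'=K_u$ and average over $u$. With (a) and Lemma A.3(ii), we obtain $y=y\Phi(y)+O(d^{-c})$. Since $-\Phi'\gtrsim1$, it follows that $y=\kappa+O(d^{-c})$. Replacing $G_y$ by $G$ proves (c). Part (c) and Lemma A.3(ii) then identify the second mean in (d). ∎

### A.5 The Offset

Put $R=\Pi1$ and $R_j=\Pi_j1$. Then $1-R$ is the function of least norm that equals 1 on the noise. Write $(PR)(x)=b\cdot x$. Define $\zeta(z)=b\cdot z/\tau$ if $\alpha=1$, and $\zeta=0$ otherwise.

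**Lemma A.5.** *Uniformly for $z\in[-B,B]^d$,*

$$R(z)/\tau-\rho(z)-\zeta(z)\prec d^{-c},\qquad\zeta(z)\prec1.$$

*For $\alpha=1$, the function $\zeta$ has the limit law stated in Theorem 3.2(b).*

*Proof.* The function $\mathbb ER$ is invariant under sign changes. By Lemmas A.3(iii) and A.4(c),

$$\mathbb ER(z)=\langle\bar K_z,\mathbb E\Pi\,1\rangle=\tau\big(\rho(z)+O(d^{-c})\big).\tag{12}$$

It remains to control the fluctuations.

**Case $\alpha>1$.** Lemma A.4(b) gives $R(z)-\mathbb ER(z)\prec\sqrt{\tau/m}$. This suffices, because $m\tau\gtrsim m\theta_1\gtrsim\min(m/d,d)\ge d^c$.

**Common bounds for $\alpha\le1$.** Here $\tau=d^{o(1)}/m$, so $R_j(u_j)\prec1/m$. Let $\varphi$ be $K_z$ or $K_{>1}(z,\cdot)$. Its sign average is $\bar K_z$ or $\bar K_z-\bar K_0$. As in (12), $\mathbb E\langle\varphi,R_j\rangle=O(\tau)$. With Lemma A.4(b), this gives

$$(\Pi_j\varphi)(0)=a_0\langle\varphi,R_j\rangle\prec1/m.\tag{13}$$

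**Case $\alpha<1$.** By (13) and Lemma A.1, $(\Pi_jK_z)(u_j)\prec m^{-1}+d^{-1/2}$. Then (10) and (7) give

$$R(z)-\mathbb ER(z)\prec m^{-1}\big(m^{-1/2}+\sqrt{m/d}\big)\lesssim d^{-c}\tau.$$

**Case $\alpha=1$.** Now $m$, $d$ and $1/\tau$ are interchangeable in $\prec$ bounds. Lemma A.2 gives $\|R_j\|\prec d^{-1/2}$.

*Step 1: only the linear part fluctuates.* Let $\varphi=K_{>1}(z,\cdot)$, so that $\varphi(u)\prec1/d$ and $\varphi(0)=0$. Put $f=(I-\Pi_j)\varphi$. The lower bound on the Gram matrix gives

$$\|f\|^2\lesssim\sum_{i\ne j}\varphi(u_i)^2\prec1/d\quad\text{on }\Omega.$$

By Lemma A.1, $f(u_j)-f(0)\prec1/d$. With (13), we get $(\Pi_j\varphi)(u_j)\prec1/d$. By (10) and (7), the fluctuation of $\langle\varphi,R\rangle$ is $\prec d^{-3/2}$. The same bound holds for $R(0)$, by Lemma A.4(b). Since $\mathbb Eb=0$,

$$R(z)-\mathbb ER(z)-b\cdot z\prec d^{-3/2}.$$

Lemma A.4(b) also gives $b\cdot z\prec1/d$ and $b[i]\prec d^{-3/2}$. This proves both bounds in the lemma.

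*Step 2: the conditional variance concentrates.* On $\Omega$, put $\beta_j=R_j(u_j)/\sigma_j^2$. Then $\beta_j\prec1/d$ and $R=R_j-\beta_j\Pi_jK_{u_j}$. For any deterministic self-adjoint $Y$ of bounded norm,

$$\langle R,YR\rangle-\langle R_j,YR_j\rangle=-2\beta_j(\Pi_jYR_j)(u_j)+O(\beta_j^2\|K_{u_j}\|^2)\prec d^{-2}.\tag{14}$$

Here we applied Lemmas A.1 and A.2 to $\Pi_jYR_j$, which is independent of $u_j$ and has norm $\prec d^{-1/2}$.

Choose $Y$ to project onto linear functions and multiply the $i$th coefficient by $z[i]^2$. Put $V=\mathbb E|b|^2$. By (7) and exchangeability of the coordinates,

$$\sum_iz[i]^2b[i]^2-V|z|^2/d\prec d^{-5/2}.\tag{15}$$

*Step 3: the value of $V$.* By (11), $PR=-\sum_j\beta_jPK_{u_j}$ on $\Omega$. Therefore

$$\|PR\|^2=\sum_j\Big[-\beta_j(PR_j)(u_j)+\beta_j^2\langle PK_{u_j},\Pi_jK_{u_j}\rangle\Big].$$

Each summand is $\prec d^{-2}$. Use Lemma A.4(d) and take expectations:

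$$\frac d{a_1}V=-\frac m\kappa\,\mathbb E\langle R_1,PR_1\rangle_{L^2}+\frac{ma_1s_1}{\kappa^2}\,\mathbb E\|R_1\|_2^2+O(d^{-1-c}).\tag{16}$$

Expand $R_1=\sum t_\gamma\psi_\gamma$, where $\sum t_\gamma^2\prec1/d$. There are three kinds of terms.

- Those with $|\gamma|\ge2$ have total $L^2$ norm $\prec d^{-3/2}$, by the bounds on $\lambda_\gamma$ and Lemma A.1.
- The part with $|\gamma|=1$ is within $O(d^{-1/2})\|R_1\|$ of $PR_1$ in $\mathcal H$. The difference is linear, so its $L^2$ norm is $\prec d^{-3/2}$.
- The constant term is $\langle\varphi_0,R_1\rangle$, where $\langle\varphi_0,\psi_\gamma\rangle=\sqrt{a_0}\,\mathbf 1\{\gamma=0\}$. By (9), $|\varphi_0|_*^2\lesssim1/m$ and $\langle\varphi_0,G1\rangle=\theta_0/a_0+O(d^{-1-c})$.

With Lemma A.4(b) and (c), these give $\|R_1-\theta_0/a_0-PR_1\|_2\prec d^{-1-c}$. Also, (14) with $Y=P$ gives $\mathbb E\|PR_1\|_2^2=V+O(d^{-2-c})$. Substitute into (16) and use $d/a_1+m/\kappa=d/(a_1s_1)$. The result is

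$$V=\Upsilon\big(\theta_0^2/a_0^2+V\big)+O(d^{-2-c}).$$

By (4), $\kappa=\sum a_ks_k\ge a_1s_1+a_2s_2$. Since $s_2\to1$, we have $1-\Upsilon\gtrsim1$. Hence $V/\tau^2=\nu^2+o(1)$.

*Step 4: normality.* Given their absolute values, the $b[i]$ have independent uniform signs. Thus

$$\mathbb Ee^{\mathrm i\zeta(z)}=\mathbb E\prod_i\cos(z[i]b[i]/\tau).$$

The largest argument tends to 0 in probability. By (15) and Step 3, the sum of their squares is $\nu^2|z|^2/d+o_P(1)$. So the expectation equals $e^{-\nu^2|z|^2/(2d)}+o(1)$. Since $\zeta$ is linear and $B$ is arbitrary, this also gives all joint characteristic functions. ∎

### A.6 Proof of Theorem 3.2

First impose the hard constraints $f(u_j)=1$ and $f(x_i)\ge1$. The functions satisfying the equalities are exactly

$$f=1-R+\tau g,\quad g\in\operatorname{ran}\Pi,\qquad\text{with }\|f\|^2=\|1-R\|^2+\tau^2\|g\|^2.$$

The space $\operatorname{ran}\Pi$ has reproducing kernel $\hat K(z,z')=\langle K_z,\Pi K_{z'}\rangle$. The inequalities read $g(x_i)\ge R(x_i)/\tau$. So the hard solution $f^*$ satisfies

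$$(f^*-1)/\tau=S_\infty[\hat K,R/\tau].$$

By Lemmas A.3(i), A.4 and A.5, with overwhelming probability we have, throughout $Z$,

$$|\hat K-K^\sharp|\le d^{-c},\qquad|R/\tau-\rho-\zeta|\le d^{-c},\qquad|\rho+\zeta|\le d^\varepsilon .$$

Here $\varepsilon>0$ is arbitrarily small. Proposition 2.2 gives the claimed estimate for $f^*$. It also shows that the dual solution satisfies $|\hat\mu|_1\lesssim d^\varepsilon$.

It remains to show that $f^*=\hat f$. Write

$$f^*=\sum_i\tau\hat\mu_iK_{x_i}+(I-\Pi)1-\tau(I-\Pi)\sum_i\hat\mu_iK_{x_i}.$$

The last two terms are combinations of the $K_{u_j}$. On $\Omega$, the coefficients of the first are $\prec m^{-1/2}$, by (11) and Lemma A.4(a). Those of the second are $O(\tau|\hat\mu|_1)$, by the lower bound on the Gram matrix.

So with overwhelming probability, every noise coefficient lies in $[-C_U,C_U]$ and every $\tau\hat\mu_i$ lies in $[0,C]$. Moreover, $f^*$ satisfies the hard constraints, and $\hat\mu_i=0$ whenever $f^*(x_i)>1$. These conditions put 0 in the subdifferential of (3) at $f^*$. Strict convexity gives $f^*=\hat f$. ∎

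### A.7 Proof of Corollaries 3.3 and 3.4

Let $\ell<\alpha<\ell+1$. Then $s_k=O(d^{-c})$ for $k\le\ell$, and $1-s_k=O(d^{-c})$ uniformly for $k>\ell$. Hence $K^\sharp=K_{>\ell}+O(d^{-c})$ on $Z$.

Next, $\theta_k=d^{-\alpha/2-|k-\alpha/2|+o(1)}$. The unique integer nearest to $\alpha/2$ is $\lceil\ell/2\rceil$. This gives the order of $\tau$, and shows that $\rho=r^{\lceil\ell/2\rceil}+O(d^{-c})$. Proposition 2.2 now proves Corollary 3.3.

In Corollary 3.4, $\lceil\ell/2\rceil$ is odd and $r(x_i)\le-\delta$. By Lemma A.5, with overwhelming probability $R(x_i)<0$ for every $i$. Then $1-R$ satisfies the optimality conditions of Appendix A.6 with $\hat\mu=0$, both for the given training set and for the empty one. Lemma A.5 gives its score. ∎

### A.8 Proof of Proposition 5.1

Let $g_0$ minimize

$$J(g)=\tfrac12\|g\|^2+C\sum_i[2-g(x_i)]_+\quad\text{subject to }g(0)=0.$$

Then $g_0-2=S_C[K_{>0},2]$. The kernel $K_{>0}$ dominates $K^\sharp-a_0s_0$, and $s_0\to0$. So it has margin $c_0/2$, and $J(g_0)=O(1)$.

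Put $\delta=d^{-1/4}$. By Lemma A.1, $\max_j|g_0(u_j)|\le\delta$ with overwhelming probability. The function $(1+\delta)g_0-1-2\delta$ then has zero loss on the noise. Its training loss is $(1+\delta)C\sum_i[2-g_0(x_i)]_+$. Hence the optimal OE value is at most

$$1/(2a_0)+J(g_0)+o(1).\tag{17}$$

Write $f_{\rm OE}=t+g$, with $t$ constant and $g(0)=0$. By (17), both $\|g\|$ and $\sum_j[1+t+g(u_j)]_+$ are bounded. On $\Omega$, $\|m^{-1}\sum_jK_{>0}(u_j,\cdot)\|=o(1)$, so $m^{-1}\sum_jg(u_j)=o(1)$. Jensen's inequality gives $t\le-1+\delta'$, with $0\le\delta'=o(1)$.

Put $g'=g/(1-\delta'/2)$. Then $[2-g'(x_i)]_+\le(1+o(1))[1-f_{\rm OE}(x_i)]_+$. So (17) yields

$$t^2/(2a_0)+J(g')\le1/(2a_0)+J(g_0)+o(1).$$

We have $t^2\ge1-o(1)$, and strong convexity gives $J(g')\ge J(g_0)+\frac12\|g'-g_0\|^2$. Thus $t\to-1$ and $\|g-g_0\|\to0$. The claim follows because $\|K_z\|$ is bounded on $Z$. ∎

### A.9 Proof of Theorem 5.2

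Put $t=w^2/4$. Choose $w\le\frac12$ so small that

$$a_\ell t^\ell(2q^\ell-1)>\sum_{k>\ell}a_kt^k.\tag{18}$$

Let $Z$ consist of the training set, one new normal image and one anomaly. Condition on the modes from which the normal images are drawn. Each training mode has $n_b\to\infty$ samples, for $b=1,2$.

Every image has $|z|^2/d=\frac14$. For distinct images, the expectation of $z\cdot z'/d$ is $t$ within a mode, 0 across modes, and $qt$ between a normal image and the anomaly. By Hoeffding's inequality, with overwhelming probability all these inner products are within $d^{-1/3}$ of their expectations.

Consider the kernels $K$, $K_{>0}$ and $K^\sharp$, which correspond to DOC, OE and DOC³. Each has the form $\mathsf k(z\cdot z'/d)$, where $\mathsf k(s)=\sum_k\mathsf k_ks^k$, $0\le\mathsf k_k\le a_k$ and $\mathsf k_L\gtrsim1$. Applying $\mathsf k$ to the expected Gram matrix gives a positive semidefinite kernel with margin at least $\mathsf k_Lt^L/2$. Hence Theorem 3.2 and Proposition 5.1 apply. By Proposition 2.2, we may use the expected Gram matrix in place of the actual one.

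For $\alpha\neq1$ in the case of DOC³, and for every $\alpha$ otherwise, the threshold is a constant $\varrho\asymp1$ on $Z$. Indeed, it equals 1, 2, or the value of $\rho$ at $r=\frac34$.

Give each training sample in mode $b$ the dual weight $M_b/n_b$, where

$$M_b\Big(\mathsf k(t)+\frac{\mathsf k(1/4)-\mathsf k(t)}{n_b}\Big)+M_{3-b}\,\mathsf k(0)=\varrho,\qquad b=1,2.$$

Since $\mathsf k(t)-\mathsf k(0)\gtrsim1$, the solution is $M_b=\varrho/(\mathsf k(t)+\mathsf k(0))+o(1)$. The weights eventually lie in $(0,C)$ and make the gradient of (2) vanish, so they are optimal. The normal test score minus the anomaly score is therefore

$$\frac{\varrho}{\mathsf k(t)+\mathsf k(0)}\sum_{k\ge1}\mathsf k_kt^k(1-2q^k)+o_P(1).$$

The factor $1-2q^k$ is negative for $k\le\ell$ and positive for $k>\ell$.

- For DOC, for OE, and for DOC³ with $\alpha<\ell$, we have $\mathsf k_\ell\to a_\ell$. By (18), the sum is at most a negative constant.
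- For DOC³ with $\alpha>\ell$, we have $\mathsf k_k\to0$ for $k\le\ell$, while $\mathsf k_L\to a_L$ and $L>\ell$. The sum is at least a positive constant.

The expected AUC thus tends to 0 in the first case and to 1 in the second. Since the AUC lies in $[0,1]$, it converges in probability. ∎

## Appendix B. Future Research

**Learned feature maps.** Our results are asymptotic and concern the fixed kernels (1). They do not prove that the gains reported for trained convolutional networks arise in the same way. They do suggest a test: vary $m$ across $d$, which is 3072 for CIFAR-10, and vary the noise variance across the mean square pixel value of the data.

**Positive tube width.** We treat only $\Delta=0$. Since the whole score has size $\tau\to0$, even a small positive width may change the limit. The joint dependence on $m$ and $\Delta$ remains to be determined.
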